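# Near-Optimal Input Placement in Square and Related Lattices from the Geometry of the Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance between driver nodes and target nodes is known to force large control energy, and this has motivated placing drivers by solving location problems. We prove a converse for every finite target set in the square lattice, the triangular lattice, and the other two-dimensional lattices that satisfy a corner condition. The dynamics must be stable and the edge weights commensurate. The relevant location problem is $k$-median with one added constraint: each driver serves only $O(r)$ targets in any square of side $r$. Its value determines the optimal normalized log-determinant of the steady state output Gramian of $n$ targets up to a constant factor, allowing a factor $O(\log^2 n)$ in the number of drivers. A randomized polynomial-time rule attains this bound without computing a Gramian. We also determine the minimum number of drivers for every target set within a factor $O(\log^2 n)$.

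**Keywords:** Networks; Lattices; Target control; Controllability Gramian; Facility location.

## 1 Introduction

Where inputs enter a network decides whether a set of target nodes can be controlled, and at what energy. Finding a smallest driver set is NP-hard in general [4], and the spectrum of a network can force large energy on every small driver set [5, 6]. Greedy algorithms for the log-determinant of the Gramian have approximation guarantees [7, 8]. They evaluate many ill-conditioned Gramians, however, and do not say how the optimum depends on the positions of the targets.

Klickstein and Sorrentino [1] approached this dependence through infinite lattices. They found the Gramian in closed form (see also [2]). On the chain, they bounded two control metrics from below by the largest driver-to-target distance, in agreement with the numerical work in [9]. They proposed choosing drivers by a discrete location problem, and later tested such a method numerically [3]. To justify a method of this kind, one needs to know that a geometrically good placement has a large Gramian determinant. We know of no such result for arbitrary target sets in a two-dimensional lattice.

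The main result of this paper supplies one. Call a set *thin* if it has $O(r)$ points in every square of side $r$. Let $G_k$ be the least total distance at which $k$ drivers can serve the $n$ targets when each driver serves a thin set, with one extra unit charged per target. Let $\Phi_k$ be the optimal normalized negative log-determinant of the output Gramian for $k$ drivers placed anywhere. For the admissible lattices of Definition 2, Theorem 11 states that
$$G_k\le C\,\Phi_k,\qquad \Phi_{\lceil Ck\log^2(2n)\rceil}\le C\,G_k .$$
Here $C$ depends only on the lattice. The second bound is attained by a rule that reads only the coordinates of the targets.

Two consequences follow. The minimum number of drivers equals the largest number of targets per unit radius in a square, within a factor $O(\log^2 n)$. Also, thinness cannot be omitted: minimizing distance alone can miss $\Phi_k$ by a factor $n^{1/2-o(1)}$.

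The difficulty lies in the upper bound. The responses of lattice nodes to one driver satisfy many linear relations, and the weights are fixed, so structural controllability does not apply. We show that a random driver still detects a nearly optimal share of *any* subspace of target directions. One step is a count of sign changes. It adapts the degree bounds of D'Angelo, Kos and Riehl [10] and Lebl and Peters [11] for sparse polynomials constant on a line, and a related argument of Avendaño [12].

Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 studies one random driver. Section 5 treats the control metrics, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Lattice Graphs

We use the lattices of [1] in dimension two, with commensurate edge weights.

**Definition 1 (Lattice).** The nodes are the points of $\mathbb Z^2$, and $\mathcal S\subset\mathbb Z^2\setminus\{0\}$ is a finite set of *steps*. For every node $v$ and step $s$ there is an edge from $v-s$ to $v$ of weight $\omega w(s)$. Here $\omega\neq0$ is real and each $w(s)$ is a nonzero integer. Every node has a self-loop of real weight $p$. The lattice function is
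$$\phi(\theta)=p+\omega\sum_{s\in\mathcal S}w(s)e^{\mathrm i s\cdot\theta}.$$

**Definition 2 (Admissible Lattice).** A lattice is *admissible* if it has the following two properties.

1. *Stability.* $\beta:=-\max_{\theta\in\mathbb R^2}\operatorname{Re}\phi(\theta)>0$.
2. *Corner condition.* There are steps $s_0,s_1,s_2$, an integer $q\ge1$, and linear forms $\xi,\eta:\mathbb Z^2\to\mathbb Z$ with $\xi\equiv\eta \pmod q$, such that $(\xi,\eta)$ takes the values $(1,1)$, $(1-q,1)$, $(1,1-q)$ at $s_0,s_1,s_2$. The form $\zeta:=\xi+\eta$ is smaller than $2-q$ at every other step.

The corner condition holds in the following cases, for any nonzero weights.

| Lattice | Steps | $q$ | $(\xi,\eta)$ at $(x,y)$ |
|---|---|---|---|
| Square | $\pm(1,0),\pm(0,1)$ | 2 | $(x+y,\ x-y)$ |
| Triangular | square steps and $\pm(1,1)$ | 1 | $(x,\ y)$ |
| Eight-neighbor | triangular steps and $\pm(1,-1)$ | 1 | $(x,\ y)$ |
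| Directed, [1, Fig. 1(B)] | $(1,1),(-1,0),(0,-1)$ | 3 | $(2x-y,\ 2y-x)$ |

We fix an admissible lattice for the rest of the paper. All constants depend only on this lattice, and $C$ may change from line to line. We write $|v|$ for the maximum norm and $B(v,r)=\{u\in\mathbb Z^2:|u-v|\le r\}$, where $r\ge1$ is always an integer.

### 2.2 Linear Dynamics

Let $\mathcal T$ be a set of $n\ge1$ target nodes and $\mathcal D$ a finite set of driver nodes. The two sets may overlap. Put $\ell=\log(2n)$. The states obey
$$\dot x_v=(Ax)_v+\mathbf 1_{v\in\mathcal D}\,u_v,\qquad (Ax)_v=px_v+\omega\sum_s w(s)x_{v-s}.$$

Let $P_j(z)$ be the sum, over all sequences of $j$ steps with total $z$, of the product of their weights $w$. It is an integer. The response of node $v$ to an impulse at $a$ is $g_{v-a}$, where
$$g_z(t)=e^{pt}\sum_{j\ge0}\frac{(\omega t)^j}{j!}P_j(z)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{t\phi(\theta)-\mathrm iz\cdot\theta}\,d\theta. \tag{1}$$
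The inequality $\operatorname{Re}\phi\le-\beta/2$ holds in a complex strip. Shifting the contour in the largest coordinate of $z$ therefore gives a constant $\gamma>0$ with
$$\|g_z\|_{L^2(0,\infty)}\le Ce^{-2\gamma|z|}. \tag{2}$$

The steady state output Gramian is
$$\bar W_{u,v}=\sum_{a\in\mathcal D}\int_0^\infty g_{u-a}(t)g_{v-a}(t)\,dt,\qquad u,v\in\mathcal T. \tag{3}$$
The targets are controllable exactly when $\bar W$ is nonsingular. The controllability ellipsoid has volume proportional to $(\det\bar W)^{1/2}$.

Since $\|e^{tA}\|\le e^{-\beta t}$, the eigenvalues of $\beta\bar W$ are at most $1/2$. As in [1], we rescale the Gramian before taking the logarithm:
$$\Phi(\mathcal D)=-\log\det(\beta\bar W)\in[n\log2,\infty],\qquad \Phi_k=\inf_{|\mathcal D|\le k}\Phi(\mathcal D). \tag{4}$$

The *moment of order $j$* of a driver $a$ is the functional
$$M_{a,j}(c)=\sum_{v\in\mathcal T}P_j(v-a)\,c_v,\qquad c\in\mathbb R^{\mathcal T}.$$
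Because moments have integer coefficients, their linear independence already bounds $\Phi$.

**Lemma 3.** There is a constant $\Lambda\ge2$ such that, for every unit vector $c\in\mathbb R^{\mathcal T}$,
$$\sum_{j\ge0}\sum_{a\in\mathcal D}\Lambda^{-2(j+1)}M_{a,j}(c)^2\le(c^T\bar Wc)^{1/3}. \tag{5}$$
If $n$ moments of drivers in $\mathcal D$, of orders $j_1,\dots,j_n$, are linearly independent, then $\Phi(\mathcal D)\le C\sum_i(j_i+1)$.

*Proof.* Put $\epsilon^2=c^T\bar Wc=\int_0^\infty\|(e^{tA^T}c)|_{\mathcal D}\|^2dt$. Let $\mu=5\|A\|$, $X=\mu(\mu-A^T)^{-1}$ and $Z=I-X$, so that $\|Z\|\le1/4$.

For $m\ge1$, the operator $X^m$ is the average of $e^{tA^T}$ against the probability density $\mu^mt^{m-1}e^{-\mu t}/(m-1)!$. This density is at most $\mu$, so $\|(X^mc)|_{\mathcal D}\|\le\sqrt\mu\,\epsilon$ by Cauchy–Schwarz. Expanding $Z^m=(I-X)^m$, or else using $\|Z\|\le1/4$, we get
$$\|(Z^mXc)|_{\mathcal D}\|\le C\min(2^m\epsilon,4^{-m}),\qquad m\ge0.$$

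The moments of order $j$ are the entries on $\mathcal D$ of $((A^T-p)/\omega)^jc=f_j(Z)Xc$, where
$$f_j(z)=\frac{1}{\omega^{j}(1-z)}\Big(\mu-p-\frac{\mu}{1-z}\Big)^j .$$
By Cauchy's estimate on $|z|=1/2$, the $m$th Taylor coefficient of $f_j$ has modulus at most $C^{j+1}2^m$. Hence
$$\Big(\sum_{a\in\mathcal D}M_{a,j}(c)^2\Big)^{1/2}\le C^{j+1}\sum_{m\ge0}\min(4^m\epsilon,2^{-m})\le C^{j+1}\epsilon^{1/3}.$$
This proves (5) for large $\Lambda$.

Now let $H$ be the square matrix whose rows are the $n$ independent moments, divided by $\Lambda^{j_i+1}$. A nonzero integer determinant has modulus at least one, so $|\det H|\ge\Lambda^{-\sum(j_i+1)}$. By (5) and the min–max principle, $\lambda_i(H^TH)\le\lambda_i(\bar W)^{1/3}$ for every $i$. Thus $\det\bar W\ge(\det H)^6$. ∎

## 3 Thin Sets

A square of side $r$ has about $r^2$ nodes, but one driver reaches only $O(r)$ directions in it. Recurrences of the kind used to show this are classical for lattice Green's functions [13]. On the square lattice, (6) below is the Bessel recurrence applied to the formula of [2].

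**Lemma 4.** There is an integer $\kappa\ge3$ such that, for all $v$ and $r$, the functions $g_u$ with $u\in B(v,r)$ span a space of dimension at most $\kappa r$.

*Proof.* Consider the sequences of $j+1$ steps with total $z$. In each sequence the numbers $\det(s,z)$, taken over its steps $s$, add up to zero. Permuting a sequence preserves its weight, so every position has the same weighted sum of $\det(s,z)$, and this sum must vanish. For the last position this says $\sum_sw(s)\det(s,z)P_j(z-s)=0$. By (1),
$$\sum_{s\in\mathcal S}w(s)\det(s,z)\,g_{z-s}=0. \tag{6}$$

The step $s_0$ is the unique maximizer of $\zeta$ on $\mathcal S$. Suppose $\det(s_0,u)\ne0$ and every point $u+s_0-s$ lies in $B(v,r)$. Then (6) with $z=u+s_0$ expresses $g_u$ through functions $g_{u'}$ with $u'\in B(v,r)$ and $\zeta(u')>\zeta(u)$.

By downward induction on $\zeta$, the remaining nodes $u$ give a spanning set. Each of them lies on the line $\mathbb Rs_0$ or within bounded distance of the boundary of the square. There are $O(r)$ of them. ∎

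**Definition 5 (Thin $k$-Median).** A set is *thin* if it has at most $\kappa r$ points in every $B(v,r)$. An assignment $\sigma:\mathcal T\to\mathcal D$ is *thin* if every set $\sigma^{-1}(a)$ is thin. Put
$$G(\mathcal D)=\min_{\sigma\text{ thin}}\sum_{v\in\mathcal T}\big(1+|v-\sigma(v)|\big),\qquad G_k=\min_{|\mathcal D|\le k}G(\mathcal D).$$
A minimum over the empty set is $\infty$.

**Theorem 6.** Every driver set satisfies $G(\mathcal D)\le C\,\Phi(\mathcal D)$.

*Proof.* Let $y_{v,a}\in L^2(0,\infty)^{\mathcal D}$ have component $g_{v-a}$ at $a$ and zero elsewhere. By (3), $\bar W$ is the Gram matrix of the vectors $\sum_ay_{v,a}$. Expanding their exterior product gives
$$(\det\bar W)^{1/2}\le\sum_{\sigma:\mathcal T\to\mathcal D}\Big\|\bigwedge_{v\in\mathcal T}y_{v,\sigma(v)}\Big\|.$$
If $\sigma$ is not thin, its term vanishes by Lemma 4. In particular, $G(\mathcal D)=\infty$ implies $\Phi(\mathcal D)=\infty$.

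Otherwise, Hadamard's inequality and (2) bound the sum by
$$e^{-\gamma(G(\mathcal D)-n)}\prod_{v\in\mathcal T}\sum_{a\in\mathbb Z^2}Ce^{-\gamma|v-a|}\le C^ne^{-\gamma G(\mathcal D)}.$$
Thus $2\gamma G(\mathcal D)\le\Phi(\mathcal D)+Cn$, and $n\le\Phi(\mathcal D)/\log2$ by (4). ∎

## 4 A Single Random Driver

### 4.1 Sparse Relations

We first study the vectors that describe a driver far away in the direction $-s_0$. For an integer $R\ge1$ define the *window*
$$\Omega_R=\{z\in\mathbb Z^2:\ \eta(z)\le\xi(z)\le R,\ \zeta(z)\ge0\}.$$
For $z\in\mathbb Z^2$ define a vector $e_z$, indexed by $i=0,\dots,R$, by
$$e_z(i)=\frac1{\alpha_1!\,\alpha_2!},\qquad \alpha_1=\frac{i-\xi(z)}q,\quad\alpha_2=\frac{i-\eta(z)}q. \tag{7}$$
The entry is zero unless $\alpha_1$ and $\alpha_2$ are nonnegative integers. For $z\in\Omega_R$, the first nonzero entry of $e_z$ is at $i=\xi(z)$.

A *circuit* is a minimal set $S\subset\Omega_R$ whose vectors $e_z$ are linearly dependent.

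**Lemma 7.** Let $S$ be a circuit and $\xi_0=\min_S\xi$. At least two points of $S$ have $\xi=\xi_0$. If $\xi_0\le R/2$, then $\operatorname{diam}S\le C_1|S|$.

*Proof.* Evaluating the linear relation at $i=\xi_0$ gives the first claim. For the second, it suffices to bound the ranges of $\xi$ and $\eta$ on $S$, since these forms are independent.

If $\xi_0+2q|S|>R$, then $R<4q|S|$, and the claim follows from $\operatorname{diam}\Omega_R\le CR$. Assume therefore that $\xi_0+2q|S|\le R$.

Points in different classes of $\xi$ modulo $q$ have vectors with disjoint supports, so $S$ lies in one class $\varrho\in\{0,\dots,q-1\}$. Write $\xi=qX+\varrho$, $\eta=qY+\varrho$ and $i=qm+\varrho$. Then $Y\le X$ on $S$, and
$$e_{X,Y}(m)=\frac1{(m-X)!\,(m-Y)!},\qquad e_{X,Y+1}-(X-Y)e_{X,Y}=e_{X+1,Y}. \tag{8}$$
Let $c(X,Y)$ be the coefficients of the relation, and let $X_0$ be the least value of $X$ on $S$.

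*Step 1: reduction to (8).* For $X_0\le X\le X_0+2|S|$ we construct finitely supported sequences $f(X,\cdot)$, vanishing for $Y\ge X$, such that
$$c(X,Y)=f(X,Y-1)-(X-Y)f(X,Y)-f(X-1,Y), \tag{9}$$
$$\sum_{X'\le X}\sum_Yc(X',Y)e_{X',Y}=\sum_Yf(X,Y)e_{X+1,Y}. \tag{10}$$
Set $f=0$ for $X<X_0$. Given $f(X-1,\cdot)$, let $b(Y)=f(X-1,Y)+c(X,Y)$. Evaluating the relation at $m=X$ and using (10) for $X-1$ gives
$$\sum_{Y\le X}\frac{b(Y)}{(X-Y)!}=0.$$
Hence $b(Y)/(X-Y)!=F(Y-1)-F(Y)$ for a finitely supported $F$ that vanishes for $Y\ge X$. Put $f(X,Y)=(X-Y-1)!\,F(Y)$ for $Y<X$. This gives (9), and (8) then gives (10).

*Step 2: the range of $X$.* For a finitely supported sequence, let $\nu$ be the number of runs of constant sign left after deleting zeros. Thus $\nu(0)=0$. Changing one entry raises $\nu$ by at most two. Taking first differences of a nonzero sequence raises $\nu$ by at least one, because the sequence starts and ends at zero.

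Let $n_X$ count the points of $S$ with first coordinate $X$. By Step 1, whenever $f(X,\cdot)\ne0$,
$$\nu(f(X,\cdot))+1\le\nu(f(X-1,\cdot))+2n_X .$$
Summing shows that $f(X_1,\cdot)=0$ for some $X_1$ with $X_0\le X_1<X_0+2|S|$. By (10), the terms with $X\le X_1$ already form a relation. Minimality then gives $X\le X_1$ on all of $S$. Setting $f=0$ for $X>X_1$ makes (9) valid everywhere.

*Step 3: the range of $Y$.* Fix $Y$. Let $F(X)=(-1)^X(X-Y)!\,f(X,Y)$ for $X>Y$, and $F(X)=0$ otherwise. For $X>Y$, equation (9) reads
$$F(X)-F(X-1)=(-1)^X(X-Y-1)!\,\big(f(X,Y-1)-c(X,Y)\big).$$
Let $\nu_Y$ be the number of runs of $X\mapsto(-1)^Xf(X,Y)$, and let $n'_Y$ count the points of $S$ with second coordinate $Y$. Then
$$\nu_Y+\mathbf 1_{f(\cdot,Y)\ne0}\le\nu_{Y-1}+2n'_Y .$$
Summing over $Y$ shows that at most $2|S|$ columns $f(\cdot,Y)$ are nonzero.

Suppose $f(\cdot,Y_1)=0$ for some $Y_1$ with $\min_SY\le Y_1<\max_SY$. By (8), the right side of (9) defines a relation for any finitely supported array. Apply this to the columns of $f$ with $Y<Y_1$. The resulting relation is the restriction of $c$ to $Y\le Y_1$, which contradicts minimality. Thus $\max_SY-\min_SY\le2|S|$. ∎

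### 4.2 Rank on an Arbitrary Subspace

A *scale* is a number $h\in\{1,2,4,\dots\}$. Its *tiles* are the translates of $\{0,\dots,h-1\}^2$ by $h\mathbb Z^2$.

Put $R=C_2h$ for a large integer constant $C_2$. For each tile $Q$ choose $o_Q\in\mathbb Z^2$ such that
$$0\le\eta(v-o_Q)\le\xi(v-o_Q)\le R/2\qquad(v\in Q). \tag{11}$$
Such a point is obtained by subtracting a fixed large multiple of $h(2s_0-s_1)$ from a corner of $Q$, because $(\xi,\eta)(2s_0-s_1)=(1+q,1)$.

The window $o_Q+\Omega_R$ contains $Q$. Its diameter is at most $Lh$, for an integer constant $L\ge1$. The *linear density* at a target $v$ is
$$F_v(h)=\max_{1\le r\le Lh}\frac{|\mathcal T\cap B(v,r)|}{r}.$$
A *random driver for $Q$* is $a=o_Q-Us_0$, with $U$ uniform on $\{1,\dots,4R\}$. Its *short moments* are the $M_{a,j}$ with $j\le5R$.

Call the level sets of $\zeta$ *rows*. Order the nodes by $\zeta$, and within a row by $\xi$. The *pivot* of a nonzero vector is its first nonzero position. By Gaussian elimination, the vectors of a subspace $V\subset\mathbb R^{\mathcal T}$ have exactly $\dim V$ distinct pivots.

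**Theorem 8.** There is a constant $C_3\ge2$ with the following property. Let $V\subset\mathbb R^{\mathcal T}$ be any subspace, $Q$ a tile of scale $h$, and $K\ge1$. Let $\Pi$ be the set of pivots $\pi\in Q$ of $V$ with $F_\pi(h)\le K$. Then the short moments of a random driver for $Q$, restricted to $V$, have expected rank at least $|\Pi|/(C_3K\ell)$.

*Proof.* Translate so that $o_Q=0$. For each $\pi\in\Pi$ choose $c^\pi\in V$ with pivot $\pi$.

*Step 1: dependence on the driver's position.* Let $0\le i\le R$. Group the sequences of steps by the number $\alpha_s$ of occurrences of each $s\ne s_0$, and write $|\alpha|=\sum_s\alpha_s$. This gives
$$p_{i,z}(U):=\frac{P_{U+i}(z+Us_0)}{w(s_0)^{U+i}}=\sum_\alpha |\alpha|!\binom{U+i}{|\alpha|}\prod_{s\ne s_0}\frac{(w(s)/w(s_0))^{\alpha_s}}{\alpha_s!}.$$
The sum runs over the nonnegative integer solutions of $\sum_s\alpha_s(s_0-s)=is_0-z$.

By the corner condition, $\zeta(s_0-s)\ge q$ for $s\neq s_0$, with equality only for $s_1$ and $s_2$. Hence $|\alpha|\le(2i-\zeta(z))/q$. Equality forces $\alpha$ to be supported on $s_1,s_2$, with the values $\alpha_1,\alpha_2$ of (7). Thus $p_{i,z}$ is a polynomial, and as $U\to\infty$,
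$$p_{i,z}(U)=U^{(2i-\zeta(z))/q}\big(\chi_i\chi'_z\,e_z(i)+o(1)\big).$$
The nonzero factors here are $\chi_i=(t_1t_2)^{\lfloor i/q\rfloor}$ and $\chi'_z=t_1^{-\lfloor\xi(z)/q\rfloor}t_2^{-\lfloor\eta(z)/q\rfloor}$, with $t_j=w(s_j)/w(s_0)$.

Only the first nonzero row of $c^\pi$ contributes to the leading order. By (11), a support point in that row either lies in $\Omega_R$, or has $\xi>R$ and hence $e_z=0$. Therefore
$$\frac{M_{a,U+i}(c^\pi)}{w(s_0)^{U+i}}=U^{(2i-\zeta(\pi))/q}\big(\chi_iE^\pi(i)+o(1)\big),\qquad E^\pi=\sum_{\substack{z\in\mathcal T\cap\Omega_R\\ \zeta(z)=\zeta(\pi)}}\chi'_zc^\pi_z\,e_z. \tag{12}$$

*Step 2: selection of rows.* Let $\varepsilon=1/(4C_1)$, where we may assume $C_1\ge1$. Keep each row independently with probability
$$\delta=\frac{\varepsilon}{2K(\log_2n+3)}.$$
Call $\pi\in\Pi$ *isolated* if its row is kept and, for every power of two $r\ge1$, the other kept rows contain fewer than $\varepsilon r$ points of $\mathcal T\cap\Omega_R\cap B(\pi,r)$.

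This last set has at most $\min(Kr,n)$ points, because $F_\pi(h)\le K$ and $\Omega_R\subset B(\pi,Lh)$. By Markov's inequality, the condition on the other rows fails with probability at most
$$\frac\delta\varepsilon\sum_{r=1,2,4,\dots}\min(K,n/r)\le\frac12 .$$
That condition is independent of whether the row of $\pi$ is kept. We can therefore fix a choice of rows for which the set $\Pi'$ of isolated pivots has size $m\ge\delta|\Pi|/2$.

*Step 3: the vectors $E^\pi$, $\pi\in\Pi'$, are independent.* Suppose that $\sum_{\pi\in\Pi'} y_\pi E^\pi=0$ with $y\ne0$. Expand this by (12) as $\sum_zb_ze_z=0$, and let $\xi_0=\min\{\xi(\pi):y_\pi\ne0\}$.

A pivot has the least value of $\xi$ in the first nonzero row of its vector. So $b$ vanishes where $\xi<\xi_0$. Its support on $\xi=\xi_0$ consists exactly of the pivots there with $y_\pi\ne0$.

Choose such a pivot $\pi$, and a circuit $S\subset\operatorname{supp}b$ that contains it. By (11), $\xi_0\le R/2$. Lemma 7 gives $\operatorname{diam}S\le C_1|S|$ and a second point $\pi'\in S$ with $\xi(\pi')=\xi_0$. This point is also an isolated pivot, and it lies in a different row.

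Let $r$ be the least power of two with $r\ge\operatorname{diam}S$. Every point of $S$ is a target in a kept row, and lies outside the row of $\pi$ or outside the row of $\pi'$. The isolation of these two pivots gives
$$|S|<2\varepsilon r\le4\varepsilon C_1|S|=|S|,$$
a contradiction.

*Step 4: return to finite distance.* Choose $m$ indices $i$ for which the matrix $[E^\pi(i)]$, $\pi\in\Pi'$, is nonsingular. Form the corresponding $m\times m$ matrix from the left sides of (12). By (12), its determinant is a nonzero polynomial in $U$ of degree at most $2Rm$.

The corank of a polynomial matrix at a point is at most the order of vanishing of its determinant there. The coranks at $U=1,\dots,4R$ therefore add up to at most $2Rm$. So the expected rank is at least $m/2\ge\delta|\Pi|/4$. ∎

## 5 Control Metrics

### 5.1 The Placement Rule

Translate $\mathcal T$ so that the least value of each coordinate is zero.

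**Definition 9 (Allocation).** An *allocation* of $k$ at scale $h$ gives the tiles nonnegative integers $k_Q$ with sum $k$. It *serves* a target $v\in Q$ if $F_v(h)\le k_Q$. Let $N_k(h)$ be the least possible number of unserved targets, and put
$$\Gamma_k=n+\sum_{h=1,2,4,\dots}h\,N_k(h).$$

Once $h>\operatorname{diam}\mathcal T$, all targets lie in one tile and $N_k(h)$ is constant. Thus $\Gamma_k$ is finite exactly when $k\ge F(\mathcal T)$, where
$$F(\mathcal T)=\max_{v\in\mathcal T}\max_{r\ge1}\frac{|\mathcal T\cap B(v,r)|}{r}. \tag{13}$$

**Lemma 10.** There is an integer constant $C_4$ with $\Gamma_{C_4k}\le16\,G_k$.

*Proof.* Assume $G_k<\infty$, and take $\mathcal D$ and $\sigma$ attaining it. Fix a scale $h$. Let $d_Q$ count the drivers within distance $(L+1)h$ of $Q$. Each driver is counted by boundedly many tiles. Hence there is an allocation of $C_4k$ with
$$k_Q\ge2\kappa d_Q\quad\text{for all }Q. \tag{14}$$

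Call a target $u$ *far* if $|u-\sigma(u)|>h$. An unserved target $v\in Q$ has a square $B(v,r)$, with $r\le Lh$, containing more than $2\kappa d_Qr$ targets. Since $\sigma$ is thin, at most $\kappa d_Qr$ of these are not far. So at least half of them are far.

We apply the Besicovitch selection to these squares. Repeatedly choose a largest square whose center is not yet covered. The chosen squares cover all unserved targets.

No point lies in more than four chosen squares. Indeed, suppose two of them contain the point and have centers in the same closed quadrant around it. Then the earlier square contains the center of the later one, which is impossible.

It follows that $N_{C_4k}(h)\le8\,|\{u:|u-\sigma(u)|>h\}|$. Multiply by $h$ and sum over the scales. ∎

**Placement rule with budget $k\ge F(\mathcal T)$.** For each phase $\tau=1,\dots,\lceil\log_2n\rceil+4$, do the following.

1. Find the least scale $h_\tau$ with $N_k(h_\tau)\le n2^{-\tau}$, and an optimal allocation at that scale.
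2. Repeat $\lceil2C_3k\ell\rceil$ times, independently: choose a tile $Q$ with probability $k_Q/k$, and add a random driver for $Q$.

The rule places at most $Ck\ell^2$ drivers. An optimal allocation is found by dynamic programming over the at most $n$ occupied tiles. The running time is therefore polynomial in $n$, $k$ and $\log(2+\operatorname{diam}\mathcal T)$.

### 5.2 Volume of the Controllability Ellipsoid

**Theorem 11.** For every admissible lattice there is a constant $C$ such that, for every set of $n$ targets and every $k\ge1$,
$$G_k\le C\,\Phi_k,\qquad\Phi_{\lceil Ck\log^2(2n)\rceil}\le C\,G_k .$$
If $G_k<\infty$, the placement rule with budget $C_4k$ returns at most $Ck\log^2(2n)$ drivers. With probability at least $3/4$, they satisfy
$$\Phi(\mathcal D)\le C\,G_k\le C^2\,\Phi_k .$$

*Proof.* The first inequality follows from Theorem 6. By Lemma 10, the other statements follow if we show that the rule with any budget $k\ge F(\mathcal T)$ satisfies
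$$\Pr\{\Phi(\mathcal D)\le C\,\Gamma_k\}\ge3/4. \tag{15}$$

At any time, let $V$ be the common kernel of the short moments of the drivers drawn so far. Consider one draw in phase $\tau$, and put $N=N_k(h_\tau)$. At least $\dim V-N$ pivots of $V$ are served. Let $\Pi_Q$ be the set of served pivots in $Q$. By Theorem 8, the conditional expected decrease of $\dim V$ is at least
$$\sum_{Q:\,k_Q\ge1}\frac{k_Q}{k}\cdot\frac{|\Pi_Q|}{C_3k_Q\ell}\ge\frac{\dim V-N}{C_3k\ell}.$$

Let $m_\tau$ be the dimension of $V$ after phase $\tau$, with $m_0=n$. Iterating over the draws of that phase gives
$$\mathbb E\,m_\tau\le n2^{-\tau}+\tfrac14\,\mathbb E\,m_{\tau-1}.$$
By induction, $\mathbb E\,m_\tau\le2n2^{-\tau}$. After the last phase, $V=0$ with probability at least $7/8$.

When $V=0$, choose a basis from the short moments in the order in which they were drawn. Phase $\tau$ contributes at most $m_{\tau-1}$ members, each of order at most $5C_2h_\tau$. Lemma 3 gives
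$$\Phi(\mathcal D)\le C\sum_\tau h_\tau m_{\tau-1}.$$

If $h_\tau=h\ge2$, then $n2^{-\tau}<N_k(h/2)$. The sum of $n2^{-\tau}$ over these phases is thus at most $2N_k(h/2)$. Over the phases with $h_\tau=1$, the sum is at most $n$. Hence
$$\mathbb E\sum_\tau h_\tau m_{\tau-1}\le4\sum_\tau h_\tau n2^{-\tau}\le16\,\Gamma_k .$$
By Markov's inequality, the random sum exceeds $128\,\Gamma_k$ with probability at most $1/8$. This proves (15). ∎

**Corollary 12 (Number of Driver Nodes).** On an admissible lattice, the least number $n_d$ of drivers that makes a set $\mathcal T$ of $n$ targets controllable satisfies
$$F(\mathcal T)/\kappa\le n_d\le C\,F(\mathcal T)\log^2(2n).$$

*Proof.* By Theorem 6, controllability implies that $\mathcal T$ is a union of $n_d$ thin sets. This gives the lower bound. For the upper bound, apply (15) with $k=\lceil F(\mathcal T)\rceil$. ∎

**Remark 13 (Distance Alone Is Insufficient).** Take an $r\times r$ block of targets, with $r$ large. Add $K=\lceil r\log^3r\rceil$ single targets on a horizontal ray leading away from the block, with spacing $b=4r^3$ and the first at distance $b$. Let $k=K+1$.

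Subsets of a line are thin, since $\kappa\ge3$. Give one driver to each horizontal line of the block, and split the single targets into $r$ consecutive groups of nearly equal size. This shows that $G_{2r}\le Crb\log^6r$. Theorem 11 then gives $\Phi_k\le Crb\log^6r$.

Now let $\mathcal D$ minimize either the total or the largest distance from a target to its nearest driver, subject to $|\mathcal D|\le k$. It must have a driver within $r^3$ of each of the $K+1$ clusters. So only one driver is within $b/2$ of the block. A thin assignment gives that driver at most $\kappa r$ block targets, and Theorem 6 yields $\Phi(\mathcal D)\ge r^2b/C$. Since $n\sim r^2$, we get $\Phi(\mathcal D)/\Phi_k\ge n^{1/2-o(1)}$.

### 5.3 Trace of the Inverse

For the other metric of [1], our two bounds do not match. Let $\rho_k$ be the least scale with $N_k(\rho_k)=0$, or $\infty$ if there is none. Put $\Psi(\mathcal D)=\log\operatorname{Tr}\big((\beta\bar W)^{-1}\big)\in[\log2,\infty]$.

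**Corollary 14.** On an admissible lattice, every $\mathcal D$ with $|\mathcal D|\le k$ has $\Psi(\mathcal D)\ge\rho_{C_4k}/C$. Some $\mathcal D$ with $|\mathcal D|\le Ck\ell^2$ has $\Psi(\mathcal D)\le C(\rho_k^2+\ell)$.

*Proof.* Let $h<\rho_{C_4k}$ be a scale. The allocation (14) built from $\mathcal D$ leaves some target $v\in Q$ unserved. So a square $B(v,r)$ with $r\le Lh$ contains more than $\kappa d_Qr$ targets.

By Lemma 4, some unit vector $c$ supported on these targets satisfies $\sum_uc_ug_{u-a}=0$ for all $d_Q$ nearby drivers $a$. Every other driver is farther than $h$ from the square. Hence (2) gives $c^T\bar Wc\le Ch^2e^{-\gamma h}$. Together with $\Psi\ge\log2$, this proves the first claim.

For the second claim, assume $\rho=\rho_k$ is finite, and run every phase of the rule at scale $\rho$. The proof of (15) gives a set $\mathcal D$ with $\Phi(\mathcal D)\le Cn\rho$. Each tile contains at most $k_Q\rho$ targets, so $n\le k\rho$. Therefore at most $k$ eigenvalues of $\beta\bar W$ lie below $e^{-C\rho^2}$. Let $Z$ be the span of their eigenvectors.

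Choose a set $J$ of $\dim Z$ targets that maximizes the modulus of the corresponding minor of a basis matrix of $Z$. By Cramer's rule, $\|z\|\le n\|z|_J\|$ for all $z\in Z$. Add $J$ to the drivers, and let $\bar W'\succeq\bar W$ be the new Gramian.

Let $c$ be a unit vector and $\delta=c^T\bar W'c$. The component of $c$ orthogonal to $Z$ has norm at most $e^{C\rho^2}\delta^{1/2}$. The terms $j=0$ of (5) give $\|c|_J\|\le C\delta^{1/6}$. Hence
$$1\le Cn\delta^{1/6}+2ne^{C\rho^2}\delta^{1/2},$$
so $\log(1/\delta)\le C(\rho^2+\ell)$. The same bound for $\Psi$ follows. ∎

## 6 Discussion and Conclusion

On admissible two-dimensional lattices, the proposal of [1] to choose drivers from geometry is correct for the volume metric, once each driver is restricted to a thin set of targets. This holds for every finite target set, up to a constant factor in the normalized log-determinant and a factor $O(\log^2n)$ in the number of drivers. Linear density determines how many drivers a region needs, and distance determines what they cost.

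Several questions remain open. We do not know whether either logarithm is necessary. One comes from the selection of rows in Theorem 8, and the other from the number of phases. For the trace of the inverse, Corollary 14 leaves a gap between $\rho$ and $\rho^2+\log n$. Commensurate weights are used only in Lemma 3, to bound an integer determinant from below. The sign count of Lemma 7 needs a three-term relation in two variables, so the upper bound is not proved for lattices without the corner condition or in dimension three and higher.

## References

[1] I. Klickstein and F. Sorrentino. Optimal input placement in lattice graphs. arXiv:1808.07750, 2018.

[2] I. Klickstein and F. Sorrentino. Control energy of lattice graphs. arXiv:1808.05554, 2018.

[3] I. Klickstein and F. Sorrentino. Selecting energy efficient inputs using graph structure. arXiv:2008.12940, 2020.

[4] A. Olshevsky. Minimal controllability problems. *IEEE Transactions on Control of Network Systems*, 1(3):249–258, 2014.

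[5] F. Pasqualetti, S. Zampieri, and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Transactions on Control of Network Systems*, 1(1):40–52, 2014.

[6] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205, 2015.

[7] T. H. Summers, F. L. Cortesi, and J. Lygeros. On submodularity and controllability in complex dynamical networks. *IEEE Transactions on Control of Network Systems*, 3(1):91–101, 2016.

[8] V. Tzoumas, M. A. Rahimian, G. J. Pappas, and A. Jadbabaie. Minimal actuator placement with bounds on control effort. *IEEE Transactions on Control of Network Systems*, 3(1):67–78, 2016.

[9] Y.-Z. Chen, L.-Z. Wang, W.-X. Wang, and Y.-C. Lai. Energy scaling and reduction in controlling complex networks. *Royal Society Open Science*, 3(4):160064, 2016.

[10] J. P. D'Angelo, Š. Kos, and E. Riehl. A sharp bound for the degree of proper monomial mappings between balls. *Journal of Geometric Analysis*, 13:581–593, 2003.

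[11] J. Lebl and H. Peters. Polynomials constant on a hyperplane and CR maps of hyperquadrics. arXiv:0910.2673, 2009.

[12] M. Avendaño. The number of roots of a lacunary bivariate polynomial on a line. *Journal of Symbolic Computation*, 44:1280–1284, 2009.

[13] T. Morita. Useful procedure for computing the lattice Green's function: square, tetragonal, and bcc lattices. *Journal of Mathematical Physics*, 12(8):1744–1747, 1971.
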